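\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage[onehalfspacing]{setspace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\GD}{\mathrm{GD}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}

\title{Higher-order Gini indices: An elementary proof of the axiomatic characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Wang and Wu showed that a real-valued functional on $L^q$, $q\ge1$, over an atomless probability space is a linear combination of higher-order Gini deviations exactly when it is sample representable, symmetric, comonotonic additive and uniformly norm continuous. They also showed that convex combinations satisfy eight further axioms. Their proof rests on the theory of signed Choquet integrals. We give a short, self-contained proof of the whole theorem, in which an inclusion--exclusion identity and a dimension count take the place of the Choquet representation. A small addition to the proof shows that the continuity axiom is redundant, since it follows from sample representability and comonotonic additivity.

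\medskip
\noindent\textbf{Keywords}: Gini deviation, comonotonic additivity, polarization, order statistics
\end{abstract}

\noindent\rule{\textwidth}{0.5pt}

\section{Introduction}

The Gini deviation measures the dispersion of a distribution by half the expected distance between two independent draws. Dividing it by the mean gives the Gini coefficient, the usual summary of income or wealth inequality. With $k\ge2$ independent and identically distributed (iid) copies $X_1,\dots,X_k$ of an integrable random variable $X$, the same construction gives the \emph{$k$-th order Gini deviation}
\begin{equation}\label{eq:GD}
\GD_k(X)=\frac1k\,\E\Big[\max_{j\le k}X_j-\min_{j\le k}X_j\Big].
\end{equation}
The corresponding coefficient was introduced by \cite{GROG24}; see \cite{VS26} for a wider class of indices built from expected order statistics.

\cite{HWW25} gave this family an axiomatic foundation. Their main theorem concerns real-valued functionals on $L^q$, $q\ge1$, over an atomless probability space. It identifies the linear combinations of the $\GD_k$ by four properties: symmetry, comonotonic additivity, uniform norm continuity, and sample representability. The last means that $\rho(X)=\E[f(X_1,\dots,X_n)]$ for a fixed function $f$, which we call a kernel.

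Their proof, the only earlier one that we know, relies on the theory of signed Choquet integrals (\cite{WWWa} and \cite{WWWb}). It quotes three results from that theory: a representation theorem, a criterion for symmetry, and a theorem linking concavity of the distortion function to convexity, convex-order consistency and mixture-concavity. The representation theorem describes an infinite-dimensional class of functionals, and the kernel is brought in afterwards to show that the distortion function is a polynomial.

We work with the kernel from the start, so that the problem becomes one about functions on $\R^n$. By inclusion--exclusion, a permutation-invariant kernel is a fixed linear combination of values of $\rho$. It therefore inherits continuity and comonotonic additivity, which make it linear on sorted vectors. Thus the functionals in question lie in a space of dimension at most $n$. The expected minima of $1,\dots,n$ draws form a basis, and symmetry turns minima into ranges. This argument quotes no representation theorem and approximates no random variable, so unbounded random variables need no separate treatment.

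The ingredients have a long history. The inclusion--exclusion identity is a case of the polarization formula of \cite{MO34}, and we prove it by the counting argument of \cite{BS71}; see \cite{T14} and its appendix by Koornwinder. That a functional determines its permutation-invariant kernel goes back to \cite{H46}. Linearity on sorted vectors is familiar from the generalized Gini indices of \cite{W81}; see also \cite{CM11} and, for coherent risk estimators, \citet[Theorem 4.10]{ACJP25}. Linear independence of expected order statistics was studied by \cite{HB15}. More recently, \citet[Proposition 1]{CHH26} related finite-sample representations to piecewise polynomial distortions, and they also work with expected minima; their functional is assumed to be a distortion risk measure. From \cite{HWW25} we keep the use of Bernoulli variables, the final symmetrization (done there on distortion functions), and the argument for the normalization axiom. Our contribution is to transfer the axioms to the kernel and finish by counting dimensions. This also reveals that the continuity axiom can be dropped.

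Section \ref{sec:2} sets up the notation. Section \ref{sec:3} states the axioms and the characterization, and explains the argument. Section \ref{sec:4} removes the continuity axiom, and Section \ref{sec:5} concludes. Complete proofs are in Appendix \ref{sec:proofs}, and they depend on none of the works cited above.

\section{Gini deviations and expected minima}\label{sec:2}

Throughout, $\X=L^q(\Omega,\mathcal F,\p)$, where $q\in[1,\infty]$ and the probability space is atomless. In particular, every distribution on $\R^d$ is the law of a random vector on this space. Write $\X_+$ for the nonnegative, nonzero elements of $\X$, $[n]$ for $\{1,\dots,n\}$, and $\Delta_n$ for the set of vectors in $[0,1]^n$ whose coordinates sum to $1$. Given $X\in\X$, the symbols $X_1,X_2,\dots$ denote iid copies of $X$, and $X_{1:n}\le\dots\le X_{n:n}$ are the first $n$ of them in increasing order.

For $k\ge2$ we define $\GD_k$ by \eqref{eq:GD}, and we adopt the convention $\GD_1=\GD_2$ of \cite{HWW25}. The \emph{expected minima} are
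\[
m_k(X)=\E\Big[\min_{j\le k}X_j\Big],\qquad k\ge1.
\]
All these quantities are finite because $\X\subseteq L^1$. Since $\min_j(-X_j)=-\max_jX_j$,
\begin{equation}\label{eq:reflect}
m_k(X)+m_k(-X)=
\begin{cases}
0,&k=1,\\
-k\,\GD_k(X),&k\ge2.
\end{cases}
\end{equation}
Let $B_p$ be a Bernoulli variable with mean $p\in[0,1]$. The minimum of $k$ copies is $1$ when all of them equal $1$, and their range is $1$ unless all of them agree. Hence
\begin{equation}\label{eq:bern}
m_k(B_p)=p^k\quad(k\ge1),\qquad
\GD_k(B_p)=h_k(p):=\frac{1-p^k-(1-p)^k}{k}\quad(k\ge2).
\end{equation}

\section{The characterization of higher-order Gini deviations}\label{sec:3}

\subsection{The Gini axioms}

We list the axioms of \cite{HWW25} for a mapping $\rho:\X\to\R$, with their names and numbering. Each condition is imposed for all $X,Y\in\X$. Recall that $X$ and $Y$ are \emph{comonotonic} if $(X(\omega)-X(\omega'))(Y(\omega)-Y(\omega'))\ge0$ for all $\omega,\omega'$ in some event of probability one.

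\begin{enumerate}
\renewcommand{\labelenumi}{[A\arabic{enumi}]}
\item Sample representability: for some $n\in\N$ and $f:\R^n\to\R$, not depending on $X$, we have $\rho(X)=\E[f(X_1,\dots,X_n)]$.
\item Symmetry: $\rho(-X)=\rho(X)$.
\item Comonotonic additivity: for comonotonic $X$ and $Y$, $\rho(X+Y)=\rho(X)+\rho(Y)$.
\item Uniform norm continuity: to each $\epsilon>0$ corresponds a $\delta>0$, not depending on $X$ and $Y$, such that $\|X-Y\|_\infty\le\delta$ implies $|\rho(X)-\rho(Y)|\le\epsilon$.
\item Nonnegativity: $\rho(X)\ge0$, with equality exactly for constant $X$.
\item Location invariance: $\rho(X+c)=\rho(X)$ for $c\in\R$.
\item Positive homogeneity: $\rho(\lambda X)=\lambda\rho(X)$ for $\lambda>0$.
\item Convexity: $\rho(\lambda X+(1-\lambda)Y)\le\lambda\rho(X)+(1-\lambda)\rho(Y)$ for $\lambda\in[0,1]$.
\item Subadditivity: $\rho(X+Y)\le\rho(X)+\rho(Y)$.
\item Convex-order consistency: if $\E[\phi(X)]\le\E[\phi(Y)]$ for every convex $\phi:\R\to\R$ for which both sides exist, then $\rho(X)\le\rho(Y)$.
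\item Mixture-concavity: $\rho(X)$ is a concave function of the distribution of $X$.
\item Normalization: the image of $\X_+$ under $X\mapsto\rho(X)/\E[X]$ is $[0,1)$.
\end{enumerate}

We call $n$ in [A1] the \emph{sample size}. As $\rho$ is real-valued, [A1] includes the requirement that $f(X_1,\dots,X_n)$ be integrable.

\subsection{The theorem and the idea of the proof}

The following is Theorem 1 of \cite{HWW25}.

\begin{theorem}\label{th:main}
A mapping $\rho:\X\to\R$ satisfies {\rm[A1]--[A4]} if and only if
\begin{equation}\label{eq:rep}
\rho=\sum_{k=1}^n a_k\GD_k\qquad\text{for some $n\in\N$ and $(a_1,\dots,a_n)\in\R^n$.}
\end{equation}
When $(a_1,\dots,a_n)\in\Delta_n$, the mapping in \eqref{eq:rep} satisfies {\rm[A1]--[A12]}.
\end{theorem}

The main task is to derive \eqref{eq:rep} from the axioms. For each nonempty $S\subseteq[n]$, fix a random index $I_S$ that is uniformly distributed on $S$. For $\bx=(x_1,\dots,x_n)\in\R^n$, the random variable $x_{I_S}\in\X$ is then a random draw from the subsample $(x_i)_{i\in S}$. The proof starts from the fact that a permutation-invariant kernel $f$ of $\rho$ is given by
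\begin{equation}\label{eq:polar}
f(\bx)=\frac1{n!}\sum_{\varnothing\ne S\subseteq[n]}(-1)^{n-|S|}\,|S|^n\,\rho(x_{I_S}),\qquad \bx\in\R^n.
\end{equation}
If $\bx$ and $\by$ are both sorted increasingly, then $x_{I_S}$ and $y_{I_S}$ are comonotonic. So [A3] and [A4] pass to $f$ term by term, and $f$ is linear on sorted vectors. This leaves $n$ free parameters, and $m_1,\dots,m_n$ account for all of them.

\begin{example}
For $n=2$, formula \eqref{eq:polar} reads
\[
f(x_1,x_2)=2\rho(x_{I_{\{1,2\}}})-\frac{\rho(x_1)+\rho(x_2)}2.
\]
The classical Gini deviation vanishes on constants and equals $|x_1-x_2|/4$ at $x_{I_{\{1,2\}}}$. We recover its usual kernel $|x_1-x_2|/2$.
\end{example}

\section{Redundancy of the continuity axiom}\label{sec:4}

In deriving \eqref{eq:rep}, we use [A4] only to pass from rational to real multiples of a sorted vector. Local boundedness of the kernel is enough for this, and it follows from the integrability in [A1]. This gives a stronger result, which is not needed for Theorem \ref{th:main}.

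\begin{theorem}\label{th:noA4}
Let $n\in\N$. A mapping $\rho:\X\to\R$ satisfies {\rm[A1]} with sample size $n$ and {\rm[A3]} if and only if $\rho=\sum_{k=1}^nb_km_k$ for some $(b_1,\dots,b_n)\in\R^n$. Consequently, {\rm[A1]} and {\rm[A3]} imply {\rm[A4]}, and \eqref{eq:rep} is equivalent to {\rm[A1]--[A3]}.
\end{theorem}

By \eqref{eq:bern}, the numbers $b_k$ are the coefficients of the polynomial $p\mapsto\rho(B_p)$.

\begin{remark}
None of [A1]--[A3] follows from the other two. Among these three axioms, the mean violates only [A2], and the constant functional $1$ violates only [A3]. The mean-median deviation $\int_{1/2}^1F_X^{-1}(t)\,\mathrm dt-\int_0^{1/2}F_X^{-1}(t)\,\mathrm dt$, where $F_X^{-1}$ is the quantile function, satisfies [A2] and [A3] by standard properties of quantiles. Its value at $B_p$ is $\min\{p,1-p\}$, which is not a polynomial, so it violates [A1].
\end{remark}

\section{Conclusion}\label{sec:5}

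Sample representability makes the characterization of higher-order Gini deviations a finite-dimensional problem. For sample size $n$, comonotonic additivity leaves exactly the span of the first $n$ expected minima, and symmetry selects the combinations of expected ranges within it. Continuity then holds automatically. For convex combinations, the remaining Gini axioms come from elementary properties of the range of a finite sample.

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $V_n$ be the vector space of mappings $\X\to\R$ that satisfy [A1] with sample size $n$, [A3] and [A4].

\medskip
\underline{Sufficiency.}
We first check that $m_k\in V_n$ for $k\le n$. Axiom [A1] holds by definition. Let $(X_j,Y_j)$, $j\in[k]$, be iid copies of the pair $(X,Y)$. Then $|\min_jX_j-\min_jY_j|\le\|X-Y\|_\infty$ almost surely, which gives [A4]. If $X$ and $Y$ are comonotonic, then almost surely $(X_i-X_j)(Y_i-Y_j)\ge0$ for all $i,j$. An index minimizing $X_j+Y_j$ then minimizes both $X_j$ and $Y_j$, which gives [A3].

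The mapping $X\mapsto m_k(-X)$ likewise belongs to $V_n$. By \eqref{eq:reflect}, $\GD_k$ belongs to $V_n$ for $2\le k\le n$ and satisfies [A2]. Hence every mapping of the form \eqref{eq:rep} satisfies [A1]--[A4].

\medskip
\underline{Necessity.}
Let $\rho\in V_n$ have kernel $f$. Averaging over the permutations of the arguments, we may assume that $f$ is permutation invariant.

\emph{Step 1: formula \eqref{eq:polar}.} For $\bx\in\R^n$ and nonempty $S\subseteq[n]$, axiom [A1] gives
\[
|S|^n\rho(x_{I_S})=\sum_{(i_1,\dots,i_n)\in S^n}f(x_{i_1},\dots,x_{i_n}).
\]
Multiply by $(-1)^{n-|S|}$ and sum over $S$. A tuple with $\{i_1,\dots,i_n\}=T$ receives the weight $\sum_{T\subseteq S\subseteq[n]}(-1)^{n-|S|}$, which is $1$ if $T=[n]$ and $0$ otherwise. Only the $n!$ permutations remain, and each contributes $f(\bx)$. This proves \eqref{eq:polar}.

\emph{Step 2: $f$ is linear on $C=\{\bx\in\R^n:x_1\le\dots\le x_n\}$.} For $\bx,\by\in C$, the random variables $x_{I_S}$ and $y_{I_S}$ are comonotonic. By \eqref{eq:polar} and [A3],
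\begin{equation}\label{eq:add}
f(\bx+\by)=f(\bx)+f(\by),\qquad \bx,\by\in C.
\end{equation}
It follows that
\begin{equation}\label{eq:hom}
f(t\bx)=tf(\bx),\qquad \bx\in C,\ t\ge0,
\end{equation}
first for rational $t$, and then for all $t$ because $f$ is continuous by \eqref{eq:polar} and [A4]. Let $\be_j$ consist of $j-1$ zeros followed by $n-j+1$ ones. Each $\bx\in C$ equals $x_1\be_1+\sum_{j=2}^n(x_j-x_{j-1})\be_j$, and all terms of this sum lie in $C$. Also $f(-\be_1)=-f(\be_1)$ by \eqref{eq:add}, since $\pm\be_1\in C$. Therefore
\[
f(\bx)=x_1f(\be_1)+\sum_{j=2}^n(x_j-x_{j-1})f(\be_j),\qquad \bx\in C.
\]

\emph{Step 3: counting dimensions.} We have $\rho(X)=\E[f(X_{1:n},\dots,X_{n:n})]$ for every $X\in\X$. By Step 2, $\rho$ is a linear combination of the $n$ mappings $X\mapsto\E[X_{j:n}]$. Since $\rho\in V_n$ was arbitrary, $\dim V_n\le n$. The elements $m_1,\dots,m_n$ of $V_n$ are linearly independent, because $m_k(B_p)=p^k$. They thus form a basis, and $\rho=\sum_{k=1}^nb_km_k$ for some real $b_k$. If $\rho$ also satisfies [A2], then \eqref{eq:reflect} yields
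\[
\rho(X)=\frac{\rho(X)+\rho(-X)}2=-\sum_{k=2}^n\frac{kb_k}2\,\GD_k(X),\qquad X\in\X,
\]
which has the form \eqref{eq:rep}.

\medskip
\underline{The remaining axioms.}
Let $\rho$ be given by \eqref{eq:rep} with $(a_1,\dots,a_n)\in\Delta_n$. Convex combinations preserve [A5]--[A11], so we check these for $\GD_k$ with $k\ge2$. Write $k\,\GD_k(X)=\E[R(X_1,\dots,X_k)]$, where $R(\bx)=\max_{i,j}|x_i-x_j|$ is a seminorm on $\R^k$ that vanishes exactly on constant vectors.

Taking expectations over iid copies of the pair $(X,Y)$ gives [A6]--[A9]. Moreover, $\GD_k(X)\ge0$, with equality exactly when $X_1=\dots=X_k$ almost surely. By independence this means that $X$ is constant, so [A5] holds.

For [A10], let $X$ and $Y$ be ordered as in that axiom, and now take all of $X_1,\dots,X_k,Y_1,\dots,Y_k$ independent. The function $R$ is convex and Lipschitz in each coordinate. Conditioning on the other coordinates, we get
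\[
\E[R(Y_1,\dots,Y_{j-1},X_j,X_{j+1},\dots,X_k)]\le\E[R(Y_1,\dots,Y_{j-1},Y_j,X_{j+1},\dots,X_k)],\qquad j\in[k].
\]
Chaining these $k$ inequalities gives $\GD_k(X)\le\GD_k(Y)$.

For [A11], let $F$ be the distribution function of $X$. By Tonelli's theorem,
\[
\GD_k(X)=\frac1k\int_\R\p\Big(\min_jX_j\le t<\max_jX_j\Big)\,\mathrm dt=\int_\R h_k(F(t))\,\mathrm dt.
\]
This is concave in $F$, as $h_k$ in \eqref{eq:bern} is concave on $[0,1]$.

For [A12], let $X\in\X_+$. Then $R(X_1,\dots,X_k)\le X_1+\dots+X_k$, with strict inequality when all $X_j>0$, an event of positive probability. Thus $0\le\GD_k(X)<\E[X]$ for every $k\ge2$, and so $\rho(X)/\E[X]\in[0,1)$. Conversely, $\rho(B_p)/\E[B_p]$ is a convex combination of the functions $h_k(p)/p$ with $k\ge2$. It is continuous on $(0,1]$, vanishes at $p=1$, and tends to $1$ as $p\downarrow0$ because $h_k(0)=0$ and $h_k'(0)=1$. Hence it takes every value in $[0,1)$.
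\end{proof}

\begin{proof}[Proof of Theorem \ref{th:noA4}]
We showed above that $V_n$ is the span of $m_1,\dots,m_n$, which gives the ``if'' part. Conversely, suppose that $\rho$ satisfies [A3] and has a permutation-invariant kernel $f:\R^n\to\R$. Steps 1 and 2 use [A4] only to obtain \eqref{eq:hom}, which we now prove without it.

We claim that $f$ is bounded on bounded sets. Otherwise there is a bounded sequence of distinct points $\bx^1,\bx^2,\dots$ in $\R^n$ with $|f(\bx^\ell)|\ge2^{\ell n}$. Let $X$ have the distribution
\[
\sum_{\ell=1}^\infty\frac{2^{-\ell}}n\sum_{j=1}^n\delta_{x^\ell_j},
\]
where $\delta_x$ is the unit mass at $x$. Then $X$ is bounded, so $X\in\X$, and $(X_1,\dots,X_n)$ equals $\bx^\ell$ with probability at least $(2^{-\ell}/n)^n$. Hence $\E[|f(X_1,\dots,X_n)|]\ge\sum_{\ell\ge1}n^{-n}=\infty$, contrary to [A1].

We conclude by the classical argument for locally bounded solutions of Cauchy's equation. Fix $\bx\in C$ and $t\ge0$. For $N\in\N$, let $s_N\in[0,1)$ be the fractional part of $Nt$. By \eqref{eq:add},
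\[
N\big(f(t\bx)-tf(\bx)\big)=f(s_N\bx)-s_Nf(\bx).
\]
The right-hand side is bounded in $N$, so \eqref{eq:hom} holds.

As before, $\rho$ now lies in the span of the $n$ mappings $X\mapsto\E[X_{j:n}]$. By Step 3, this span contains the $n$-dimensional space $V_n$ and hence equals it. So $\rho$ is a linear combination of $m_1,\dots,m_n$ and satisfies [A4]. The last assertion follows from Theorem \ref{th:main}.
\end{proof}

\end{document}
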